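# Error Bounds for Sparse Classification With Image Penalties: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zhang, Cobzas, Wilman and Kong state an $l_1$ error bound for sparse logistic regression with a Graph Net (GN) or total variation (TV) penalty. We give a three-step proof that treats both penalties at once and uses no probability beyond Hoeffding's inequality. One hypothesis has to change, because the theorem is false as printed: for each penalty we give an example that meets all its assumptions and violates the bound with probability one. The design condition must also cover those neighbors of the true support on which the image penalty pulls strongly. With this correction, we prove the bound for all the original tuning parameters, at the original confidence level, and with half the original constant. Under the unchanged hypotheses, we prove it when the pull is weak or the ridge parameter is not too small.**

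***Index Terms*— Sparse classification, logistic regression, total variation, Graph Net, restricted eigenvalue.**

## I. Introduction

Sparse classifiers for brain images often include a spatial penalty, so that the selected voxels form coherent regions. Two common choices are GN [2] and TV [3]. Zhang *et al.* [1, Th. 1] bound the $l_1$ error of the resulting coefficients. Their argument is the only one we know for this statement. It follows Bunea [4], from whom it imports a bound on a normalized empirical process, uniform over all coefficient vectors. It then works with the population risk and treats the two penalties in turn.

No empirical process is needed. The logistic loss is affine in the labels, so once the images are fixed, all the randomness is in the gradient at the true coefficients. Controlling this gradient is a familiar device in lasso theory [5]–[8], as is the cone argument that follows it. The closest treatment of the logistic loss is that of Huang and Zhang [8], whose bounds concern weighted $l_1$ penalties and require the tuning parameter to be small relative to the curvature. The closest treatment of a spatial penalty is that of Hebiri and van de Geer [9], for least squares with a quadratic penalty. We borrow two ideas from them: measuring the penalty by its gradient at the truth, and imposing the design condition on the support together with its neighbors.

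This paper makes three contributions:

- we give one short, self-contained proof for GN and TV, which reads both the cone condition and the error bound from a single inequality;
- we show that [1, Th. 1] is false in its printed generality, and we locate the faulty step;
- we recover its conclusion for all admissible tuning parameters under a corrected design condition, and in two regimes under the original one.

Section II sets up the model and states the bounds. Section III gives the counterexample, and Section IV discusses the results. The main proof is in the appendix.

## II. Methods

### A. Sparse Classification

The data matrix $\mathbf X$ has $n$ rows $\mathbf x_i$ and $m$ centered, normalized columns, one per voxel. Put $S=\mathbf X^T\mathbf X/n$ and $\sigma(t)=1/(1+e^{-t})$. Given $\mathbf X$, the labels $Y_i\in\{0,1\}$ are independent with means $\sigma(\mathbf x_i\beta^*)$. We condition on $\mathbf X$ throughout, so the design may be fixed or random. The support of $\beta^*$ is $I^*$, of size $k^*$. We write $v_J$ for the restriction of a vector $v$ to a set $J$.

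The estimator $\tilde\beta$ is any minimizer of $F=\ell+\lambda_1R$, where

$$\ell(\beta)=\frac1n\sum_{i=1}^n\left[\log(1+e^{\mathbf x_i\beta})-Y_i\mathbf x_i\beta\right],\qquad R(\beta)=\|\beta\|_1+\rho_{21}\|\beta\|_2^2+\rho_{31}\mathcal P(\beta).$$

Here $\rho_{21}=\lambda_2/\lambda_1\ge0$ and $\rho_{31}=\lambda_3/\lambda_1\ge0$. As in the appendix of [1], the loss is averaged and the intercept is omitted. Remark 3 restores the intercept.

### B. Image-Based Penalty

Write $j\sim l$ for adjacent voxels. Each voxel has at most six neighbors. Both penalties are sums over the edges of the grid,

$$\mathcal P(\beta)=\sum_{\{j,l\}:\,j\sim l}\phi(\beta_j-\beta_l),$$

with $\phi(t)=t^2$ for GN and $\phi(t)=|t|$ for TV. With the convention $\phi'(0)=0$, define

$$w_j=\rho_{31}\sum_{l\sim j}\phi'(\beta_j^*-\beta_l^*),\qquad J=I^*\cup\{j:|w_j|>2/5\}.$$

Since $\phi$ is convex and even, $w$ is a subgradient of $\rho_{31}\mathcal P$ at $\beta^*$. Thus $|w_j|$ measures the pull of the image penalty on voxel $j$, relative to that of the $l_1$ penalty.

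The set $J$ contains only voxels of $I^*$ and their neighbors, so $|J|\le7k^*$. Outside $I^*$ we have $|w_j|\le\theta$, where

$$\theta=12\rho_{31}B_u\ \text{ (GN)},\qquad \theta=6\rho_{31}\ \text{ (TV)},$$

and $B_u$ bounds the true coefficients as in Assumption C below. In particular, $J=I^*$ when $\theta\le2/5$.

### C. Bounds on the Estimated Coefficients

*Assumption A:* $\|\beta^*\|_1\le D$, and $|x_{ij}|<L$ for all $i,j$.

*Assumption B(T), for a set $T$ of voxels:* For some $\kappa\in[0,1]$,

$$v^TSv\ge\kappa\|v_T\|_2^2-\epsilon\quad\text{whenever}\quad\|v_{T^c}\|_1\le\alpha\|v_T\|_1 .$$

*Assumption C:* $\|\beta^*\|_\infty\le B_u$.

The following constants are those of the theorem and appendix of [1], with $\tau$ and $K$ introduced as abbreviations.

| Penalty | $C_1$ | $\tau$ |
|---|---|---|
| GN | $5+2\rho_{21}B_u+12\rho_{31}B_u$ | $6\rho_{31}(C_1D+2B_u)$ |
| TV | $5+2\rho_{21}B_u+12\rho_{31}$ | $6\rho_{31}$ |

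$$A=(C_1+1)LD,\qquad s=(1+e^A)^{-4},\qquad \epsilon=\frac{\log2}{\lambda_12^{m\vee n}},$$

$$K=1+\rho_{21}B_u+\tau,\qquad C=\frac{2K^2k^*}{s\kappa+\lambda_2}.$$

We take $\alpha=3+4\rho_{21}B_u+2\tau$. The value in [1], stated there for GN and given by its inequality (24) for TV, is $\alpha+2\rho_{21}C_1D$. Hence Assumption B of [1] implies B($I^*$), with $\kappa>0$.

The claim of [1, Th. 1] is that its Assumptions A, B and C, together with

$$\lambda_1\ge(16L+1)\sqrt{2\log\big(2(m\vee n)\big)/n},\tag{1}$$

imply

$$\mathbb P\left(\|\tilde\beta-\beta^*\|_1\le C\lambda_1+(1+2/\lambda_1)\epsilon\right)\ge1-1/n.\tag{2}$$

Section III refutes this. The claim becomes true when $I^*$ is replaced by $J$ in the design condition.

**Theorem 1:** *Suppose that Assumptions A, B($J$) and C hold, that $s\kappa+\lambda_2>0$, and that $\lambda_1$ satisfies (1). For either penalty, with probability at least $1-1/n$, every minimizer satisfies*

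$$\|\tilde\beta-\beta^*\|_1\le\tfrac12C\lambda_1+4s\epsilon/\lambda_1.\tag{3}$$

*Since $s\le1/16$, this implies (2).*

The proof is in Appendix A. Note that $C$ still involves $k^*$ rather than $|J|$.

**Corollary 2:** *Under the unchanged hypotheses of [1, Th. 1], the bound (2) holds in each of these cases:*

1. *$J=I^*$, which is so whenever $\theta\le2/5$;*
2. *$\lambda_2\ge s\kappa$, with $\lambda_3$ arbitrary.*

*Proof:* The first case is Theorem 1. For the second, B($J$) always holds with $\kappa=0$, because $S$ is positive semidefinite. Theorem 1 then gives (3) with leading term $K^2k^*\lambda_1/\lambda_2$. This is at most the original $C\lambda_1$, since $s\kappa+\lambda_2\le2\lambda_2$. ∎

*Remark 3:* Suppose the model has an intercept, fitted without penalty, and let $\bar Y$ be the mean label. Theorem 1 then holds with $s$ replaced by

$$\hat s=\min\left\{s,\ \tfrac14\bar Y(1-\bar Y)e^{-3A}\right\}.$$

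We have $\hat s=s$ as soon as $\bar Y(1-\bar Y)\ge4e^{-A}$. The details are in Appendix B.

### D. Selection of the Nonzero Coefficients

The selection result [1, Th. 5] follows in the usual way [4, Lemma 3.1].

**Corollary 4:** *In the setting of Theorem 1 or Corollary 2, suppose that $|\beta_j^*|\ge C\lambda_1+(1+2/\lambda_1)\epsilon$ for all $j\in I^*$. Then, with probability at least $1-1/n$, every voxel of $I^*$ is selected.*

*Proof:* If $\tilde\beta_j=0$ for some $j\in I^*$, the error is at least $|\beta_j^*|$. This strictly exceeds the bounds obtained above. ∎

## III. A Counterexample

Inequalities (23) and (24) of [1] bound the decrease of the image penalty by a multiple of $\sum_{j\in I^*}|\tilde\beta_j-\beta_j^*|$. This overlooks the edges that leave $I^*$. Filling a hole in the support lowers the image penalty without changing any coefficient in $I^*$. If the loss cannot detect the change, the error persists at every sample size.

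Fix a grid with two nonadjacent voxels $p$ and $q$, each having six neighbors. Let $\beta^*$ equal $1$ on these neighbors and $0$ elsewhere. Let $n\ge m$ be a power of two. Give the voxels other than $q$ distinct nonconstant columns of the Sylvester–Hadamard matrix of order $n$. These columns are orthogonal and centered, with entries $\pm1$. Give $q$ the negative of column $p$. Then, for every $v\in\mathbb R^m$,

$$v^TSv=(v_p-v_q)^2+\sum_{j\ne p,q}v_j^2\ \ge\ \|v_{I^*}\|_2^2 .$$

So Assumptions A, B and C of [1] hold with $L=2$, $D=12$ and $B_u=\kappa=1$, whatever $\alpha$ and $\epsilon$ are.

**Proposition 5:** *For either penalty, fix $\rho_{21}\ge0$ and any $\rho_{31}$ for which $\theta>1$. In this example, for all labels, every minimizer satisfies*

$$\|\tilde\beta-\beta^*\|_1\ge\delta:=\frac{\theta-1}{2(\theta+\rho_{21})}.$$

*If $\lambda_1$ equals the right side of (1), the probability in (2) is zero for all large $n$.*

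*Proof:* Suppose that $\|\beta-\beta^*\|_1<\delta$. Then $\beta_p,\beta_q<\delta$, and each of these coefficients is below all six of its neighbors by more than $1-2\delta>0$. Raise both at unit speed. The loss is unchanged, because the two columns cancel. For either penalty, the right derivative of $R$ is strictly less than

$$2\left[1+2\rho_{21}\delta-\theta(1-2\delta)\right]=0.$$

Hence $\beta$ is not a minimizer.

As $n\to\infty$, we have $\lambda_1\to0$ and $(1+2/\lambda_1)\epsilon\to0$, while $C\le2K^2k^*/s$. The radius in (2) therefore eventually falls below $\delta$. ∎

The argument uses only that the loss depends on $\beta$ through $\mathbf X\beta$. It applies equally with an intercept, with a summed loss, or with any other positive $s$ independent of $n$.

## IV. Discussion

Three conclusions follow.

- The bound of [1] needs only Hoeffding's inequality, Taylor's formula, convexity and the Cauchy–Schwarz inequality. Uniform deviation bounds and the population risk play no part. The two penalties enter only through the elementary estimates (4) below.
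- Some correction is unavoidable. For each $\theta>1$, a design condition on $I^*$ alone does not even ensure consistency. Imposing it on $J$ restores the whole conclusion.
- The printed theorem is true for $\theta\le2/5$ and for $\lambda_2\ge s\kappa$. We have not determined the exact value of $\theta$, between $2/5$ and $1$, at which it first fails. Theorem 1 applies for every $\theta$.

## Appendix

### A. Proof of Theorem 1

Write $h=\tilde\beta-\beta^*$. We first record that

$$R(\beta^*)\le(C_1-1)D,\qquad\|w\|_\infty\le\tau,\qquad\|w\|_2^2\le2k^*\tau^2.\tag{4}$$

The first bound follows from $\|\beta^*\|_2^2\le B_uD$, $\mathcal P_{TV}(\beta^*)\le6D$ and $\mathcal P_{GN}(\beta^*)\le2B_u\mathcal P_{TV}(\beta^*)$. For the others, each edge contributes at most $\tau/6$ in modulus to each of two coordinates of $w$. (For GN, use $2|\beta_j^*-\beta_l^*|\le2D\le C_1D$.) Only the edges meeting $I^*$ contribute, and there are at most $6k^*$ of them. Thus $\|w\|_\infty\le\tau$ and $\|w\|_1\le2k^*\tau$, and the product of these bounds $\|w\|_2^2$.

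**Step 1: Noise.** Let

$$z=\nabla\ell(\beta^*)=\frac1n\sum_i\big(\sigma(\mathbf x_i\beta^*)-Y_i\big)\mathbf x_i^T .$$

Hoeffding's inequality [10] states that an average of $n$ independent centered variables, each confined to an interval of length at most $L$, exceeds $t$ in modulus with probability at most $2e^{-2nt^2/L^2}$. Put $N=m\vee n$. By (1), $n\lambda_1^2\ge512L^2\log(2N)$, so

$$\mathbb P(|z_j|>\lambda_1/20)\le1/(2N^2).\tag{5}$$

A union bound gives $\|z\|_\infty\le\lambda_1/20$ with probability at least $1-1/n$. The rest of the proof is deterministic and uses only $\|z\|_\infty\le\lambda_1/10$.

**Step 2: Curvature.** Let $\Delta=\ell(\tilde\beta)-\ell(\beta^*)-z^Th$, which is nonnegative by convexity. Since $\tilde\beta$ minimizes $F$ and $F-\lambda_2\|\cdot\|_2^2$ is convex, we have $F(\tilde\beta)+\lambda_2\|h\|_2^2\le F(\beta^*)$. Therefore

$$\Delta+\lambda_2\|h\|_2^2+\lambda_1\big[R(\tilde\beta)-R(\beta^*)\big]\le\tfrac1{10}\lambda_1\|h\|_1.\tag{6}$$

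Dropping the first two terms and using (4) gives

$$\|\tilde\beta\|_1\le(C_1-1)D+\tfrac1{10}\big(\|\tilde\beta\|_1+D\big),\qquad\text{so}\qquad\|\tilde\beta\|_1\le\tfrac32C_1D.$$

On the segment from $\beta^*$ to $\tilde\beta$ we thus have $|\mathbf x_i\beta|\le2A$. Since $\sigma'(t)\ge e^{-|t|}/4$ and $(1+e^A)^4\ge16e^{2A}$, it follows that $\sigma'(\mathbf x_i\beta)\ge4s$ there. The Hessian of $\ell$ is $n^{-1}\sum_i\sigma'(\mathbf x_i\beta)\mathbf x_i^T\mathbf x_i$, so Taylor's formula gives

$$\Delta\ge2s\,h^TSh.\tag{7}$$

**Step 3: The error bound.** The three parts of $R$ satisfy

$$\begin{aligned}
\|\tilde\beta\|_1-\|\beta^*\|_1&\ge\|h\|_1-2\|h_{I^*}\|_1,\\
\|\tilde\beta\|_2^2-\|\beta^*\|_2^2&\ge\|h\|_2^2-2B_u\|h_{I^*}\|_1,\\
\rho_{31}\big[\mathcal P(\tilde\beta)-\mathcal P(\beta^*)\big]&\ge w^Th\ge-\tfrac25\|h\|_1-|w_J^Th_J|.
\end{aligned}$$

Inserting these and (7) into (6) yields

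$$\tfrac12\lambda_1\|h\|_1+2s\,h^TSh+2\lambda_2\|h\|_2^2\le\lambda_1\Big[2(1+\rho_{21}B_u)\|h_{I^*}\|_1+|w_J^Th_J|\Big].\tag{8}$$

We bound the bracket in two ways, using (4).

First, it is at most $\frac12(\alpha+1)\|h_J\|_1$. Keeping only the first term on the left of (8) gives $\|h_{J^c}\|_1\le\alpha\|h_J\|_1$. Hence Assumption B($J$) applies to $h$.

Second, by Cauchy–Schwarz, the bracket is at most $2K\sqrt{k^*}\,u$, where $u=\|h_J\|_2$. So (8) and B($J$) give

$$\tfrac12\lambda_1\|h\|_1\le2\lambda_1K\sqrt{k^*}\,u-2(s\kappa+\lambda_2)u^2+2s\epsilon\le\frac{\lambda_1^2K^2k^*}{2(s\kappa+\lambda_2)}+2s\epsilon,$$

where the last step maximizes over $u$. Dividing by $\lambda_1/2$ proves (3). ∎

### B. Proof of Remark 3

Let $\ell(\beta,b)$ be the loss with linear predictors $\mathbf x_i\beta+b$, let $b^*$ be the true intercept, and let $(\tilde\beta,\tilde b)$ be a minimizer. We may assume $0<\bar Y<1$, since otherwise no minimizer exists. Let $b^\circ$ minimize $\ell(\beta^*,\cdot)$. We compare $(\tilde\beta,\tilde b)$ with $(\beta^*,b^\circ)$.

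Inequality (5) applies to the $m$ coordinates of $\nabla_\beta\ell(\beta^*,b^*)$ and also to $L\,\partial_b\ell(\beta^*,b^*)$. As $m+1\le2N$, all are at most $\lambda_1/20$ in modulus with probability at least $1-1/n$. Moving $b$ from $b^*$ to $b^\circ$ shifts all fitted probabilities in the same direction, by $|\partial_b\ell(\beta^*,b^*)|$ on average. Hence

$$\|\nabla_\beta\ell(\beta^*,b^\circ)\|_\infty\le\lambda_1/10,\qquad\partial_b\ell(\beta^*,b^\circ)=0.$$

Thus (6) holds with $\Delta$ the first-order Taylor remainder between the two points, and again $\|\tilde\beta\|_1\le\frac32C_1D$.

At both points the fitted probabilities average to $\bar Y$. At each point, therefore, $t_0=\sigma^{-1}(\bar Y)$ lies between the smallest and largest linear predictors, which differ by at most $3A$. So every predictor on the segment joining the points is within $3A$ of $t_0$. Since $|(\log\sigma')'|\le1$, we have $\sigma'\ge\bar Y(1-\bar Y)e^{-3A}\ge4\hat s$ there. Because the columns are centered,

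$$\Delta\ge\frac{2\hat s}{n}\sum_i(\mathbf x_ih+\tilde b-b^\circ)^2\ge2\hat s\,h^TSh.$$

This is (7) with $\hat s$ in place of $s$, and Step 3 is unchanged. ∎
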